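# A critical corridor length for dynamic distance-based pricing of high-occupancy-toll lanes on a ring freeway

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback tolls for high-occupancy-toll (HOT) lanes on a corridor have been designed with Vickrey's bathtub model, which keeps only the average density. Whether they work when queues can form and travel along the road was left open. We study this question for the kinematic wave model on a homogeneous ring of length $L$, with exponentially distributed trip distances of mean $D$.

We first show that, for concave fundamental diagrams, the bathtub equation is exact once the average density is replaced by the *peak committed density*, the maximum of an exponentially weighted upstream average. We then analyze the linear combination of I-controllers of Martínez and Jin. We assume constant demand, cost-minimizing lane choice, linearly growing delay on the general-purpose lanes, and a smooth diagram with nonzero curvature at capacity.

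When the controller is fed the average density, the optimal state is locally asymptotically stable if $L<L^*\approx7.66D$. If $L>L^*$, no trajectory with a generic initial density converges to it. The threshold does not depend on the gains, the distribution of values of time, or the diagram. For Greenshields' diagram, generic trajectories on longer rings reach jam density in finite time. When the same controller is fed the peak committed density, it is locally asymptotically stable at every length.

Finally, we find the critical length for the triangular diagram under exact regulation of the average. We also prove that a peak-based toll converges, from an explicit region, in the cell transmission model with any number of bottlenecks, given known ramp demands and suitable gains.

## 1 Introduction

HOT lanes are free for high-occupancy vehicles (HOVs) and sell their spare capacity to single-occupancy vehicles (SOVs). Since the operator does not know the drivers' values of time (VOT), the toll is usually adjusted by feedback (Yin and Lou, 2009). For one bottleneck, Jin et al. (2020) gave a stable scheme that needs no lane choice model.

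Martínez and Jin (2023) carried this scheme to a corridor with many ramps. They described the corridor by the bathtub model (Vickrey, 2020) and set a distance-based toll that steers the average density to its critical value. They expected the controller to suit any underlying traffic dynamics, and named the cell transmission model (CTM) as a case to be examined. Regulating an average is also the basis of perimeter control (Daganzo, 2007; Keyvan-Ekbatani et al., 2012), where recent stability results are again stated for aggregate models (Ramp et al., 2026).

We examine this expectation in the kinematic wave model (Lighthill and Whitham, 1955; Richards, 1956), of which the CTM is a discretization. Our assumptions are the following.

- **A1.** Demand is constant. HOVs alone do not fill the HOT lanes, but HOVs and SOVs together would overload them. The general-purpose (GP) lanes are overloaded, and their travel time disadvantage grows at least linearly in time.
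- **A2.** The operator wants the HOT lanes uncongested and fully used.
- **A3.** The corridor is a homogeneous ring with continuously distributed ramps. Entering vehicles have priority, and trip distances are exponentially distributed.
- **A4.** Each SOV takes the cheaper lane type on entry and keeps it.

Assumption A3 favors the bathtub model, which then describes the spatially uniform solutions exactly. It also covers periodic disturbances of an infinitely long corridor. Section 5 replaces it by a heterogeneous corridor.

Three groups of earlier studies are related to ours. The first concerns uneven congestion. Daganzo (2011) showed that density deviations on a congested ring with many ramps can grow exponentially, while an uncongested ring becomes uniform. Daganzo et al. (2011) found symmetry breaking in dense networks, and Geroliminis and Sun (2011) documented hysteresis in freeway data. The target of A2 lies on the boundary between Daganzo's two regimes. For a smooth diagram, every non-uniform mode is linearly neutral there, so stability is decided by the competition between shocks and blocked exits.

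The second group concerns spatial traffic models with ramps. Karafyllis et al. (2014) stabilized freeway models by controlling inflows directly. Laval et al. (2016) found that the usual variational solution fails when ramp flows depend on the traffic state. Schmitt and Lygeros (2018) showed that cell models with first-in-first-out diverges become monotone when the state is the traffic that each cell has yet to serve. Our committed density is a continuum form of their coordinates.

The third group concerns scalar conservation and balance laws. Without sources, the extreme value of the primitive of the solution is an invariant (Lax, 1957), and Theorem 2.3 is an analogue of this fact. Sawtooth waves of balance laws with a fixed local source were studied by Fan and Hale (1993), Sinestrari (1995), and Duchêne and Rodrigues (2020). Here the source is instead set by feedback.

To our knowledge, none of these studies determines when a controller designed on the bathtub model works on the road that the model represents. We make three contributions. First, we identify a statistic of the spatial model that obeys the bathtub equation exactly (Theorem 2.3). Second, we find a sharp critical length for feedback on the average density (Theorem 4.1). Beyond it, the expectation of Martínez and Jin fails for every choice of positive gains. Third, we show that feeding back the new statistic removes this restriction, and we extend the remedy to multiple bottlenecks (Theorem 5.1).

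Section 2 presents the traffic dynamics, and Section 3 the lane choice and the pricing scheme. Section 4 studies stability, and Section 5 treats the CTM. Sections 6 and 7 give examples and conclusions.

## 2 Kinematic wave model and Vickrey's bathtub model

In this section the inflow to the HOT lanes is an arbitrary continuous function $e(t)$, measured per unit lane length.

### 2.1 The corridor model

Let $\rho(x,t)$ be the per-lane density in the HOT lanes, for $x\in\mathbb R/L\mathbb Z$. By A3, vehicles leave at rate $1/D$ per unit distance traveled, so

$$
\rho_t+Q(\rho)_x=e(t)-\frac{Q(\rho)}{D},\qquad 0\le\rho(\cdot,0)\le\rho_j. \tag{1}
$$

The fundamental diagram $Q$ is concave and Lipschitz on $[0,\rho_j]$ and vanishes at both ends. It attains its maximum $C$ only at the critical density $\rho_c$. We extend $Q$ to $\mathbb R$ by its end tangents. Solutions then exist for all time, and they have physical meaning until the density first reaches the jam density $\rho_j$.

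Spatially uniform solutions of (1) are the solutions of the bathtub equation

$$
\dot Z=e(t)-Q(Z)/D. \tag{2}
$$

We use two standard facts.

- **F1** (Kruzhkov, 1970). Equation (1) has a unique entropy solution. It is continuous in time with values in $L^1$ and is the vanishing viscosity limit. Solutions with the same inflow preserve their order, and their $L^1$ distance grows at most at the exponential rate $\operatorname{Lip}(Q)/D$.
- **F2** (Crandall and Lions, 1983). Consider a Hamilton–Jacobi equation on the ring whose Hamiltonian is continuous, and Lipschitz in the unknown and its gradient. A uniform vanishing viscosity limit is a viscosity solution. A viscosity subsolution that starts below a viscosity supersolution remains below it.

### 2.2 Definition of state variables

We write $\langle\cdot\rangle$ for the average over the ring, and $\bar\rho=\langle\rho\rangle$.

**Definition 2.1.** The *committed density*, the *peak committed density* and the *gap* are

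$$
\psi(x,t)=\frac1D\int_0^\infty \mathrm e^{-y/D}\rho(x-y,t)\,dy,\qquad
\hat\rho(t)=\max_x\psi(x,t),\qquad g=\hat\rho-\bar\rho .
$$

Physically, $D\psi(x,t)$ counts the future passages of $x$ by the vehicles now on the road. Since $\langle\psi\rangle=\bar\rho$ and $\rho=\psi+D\psi_x$, the gap is nonnegative and vanishes only for uniform traffic. Table 1 lists the other variables.

**Table 1.** List of variables.

| Variable | Definition | Meaning |
|---|---|---|
| $r$ | $\rho-\rho_c$ | Local excess density |
| $R$ | $\hat\rho-\rho_c$ | Peak excess density |
| $\phi$ | $\psi-\hat\rho\le0$ | Shape of the disturbance, with $\langle\phi\rangle=-g$ |
| $h(r)$ | $[C-Q(\rho_c+r)]/D$ | Lost exit rate, a convex function |

In all proofs, and in (3), (4) and Lemma 2.2, we choose the unit of length so that $D=1$. The letter $c$ denotes a positive constant that may change between occurrences. Note that $|R|+g\le c\|r\|_1$.

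Equation (1) reads $\rho_t=e-(1+\partial_x)Q(\rho)$, and the map $\rho\mapsto\psi$ inverts $1+\partial_x$. Hence

$$
\psi_t+Q(\psi+\psi_x)=e(t). \tag{3}
$$

The function $\psi$ is locally Lipschitz and satisfies (3) almost everywhere. The same transformation applies to the viscous approximations of (1). By F1 and F2, $\psi$ is therefore the viscosity solution of (3).

### 2.3 An exact bathtub equation

**Lemma 2.2.** *Let $\varphi$ be Lipschitz, and let $v$ and $\ell$ be bounded measurable functions of time. Suppose that $\varphi_t\ge v(\varphi+\varphi_x)-\ell$ almost everywhere up to time $t$. Then, with $m(s)=\int_s^t v$,*

$$
\varphi(x,t)\ge \mathrm e^{m(0)}\varphi(x+m(0),0)-\int_0^t \mathrm e^{m(s)}\ell(s)\,ds .
$$

*Proof.* The Lipschitz function $\mathrm e^{m(s)}\varphi(x+m(s),s)$ has $s$-derivative $\mathrm e^{m}(\varphi_t-v\varphi-v\varphi_x)\ge-\mathrm e^{m}\ell$ almost everywhere. Integration gives the claim for almost every $x$, and continuity gives it for all $x$. ∎

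**Theorem 2.3.** *In the model (1), for every length, initial density and continuous inflow,*

$$
\frac{d\hat\rho}{dt}=e(t)-\frac{Q(\hat\rho)}{D}.
$$

*Proof.* Let $Z$ solve (2) with $Z(0)=\hat\rho(0)$. It is a solution of (3), so F2 gives $\varphi:=\psi-Z\le0$. Let $-v(t)$ be the right derivative of $Q$ at $Z(t)$. By concavity,

$$
\varphi_t=Q(Z)-Q(Z+\varphi+\varphi_x)\ge v(\varphi+\varphi_x).
$$

Apply Lemma 2.2 with $\ell=0$, choosing $x$ so that $x+m(0)$ maximizes $\psi(\cdot,0)$. This gives $\varphi(x,t)\ge0$, so $\hat\rho(t)=Z(t)$. ∎

With $U=\phi+\phi_x=r-R$, Theorem 2.3 yields

$$
\dot R=e-C+h(R),\qquad \phi_t=h(R+U)-h(R),\qquad \dot g=h(R)-\langle h(r)\rangle. \tag{4}
$$

**Corollary 2.4.** *We have $\|\rho(\cdot,t)-\rho_c\|_1\to0$ if and only if $\hat\rho(t)\to\rho_c$.*

*Proof.* Necessity follows from $|R|\le c\|r\|_1$. Conversely, let $R\to0$. Jensen's inequality gives $\dot g\le h(R)-h(R-g)$. For any $\varepsilon>0$ and large $t$, this is at most $-h(-\varepsilon)/2$ whenever $g\ge\varepsilon$. Thus $g\to0$, and (4) gives $\int_{t-1}^t\langle h(r)\rangle\to0$.

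Since $h$ is convex and vanishes only at zero, $|r|\le\varepsilon+c_\varepsilon h(r)$ for each $\varepsilon>0$. So there are times $s_t\in[t-1,t]$ with $\|r(s_t)\|_1\to0$. By Theorem 2.3, $\hat\rho$ is a uniform solution of (1). Hence F1 gives $\|\rho(t)-\hat\rho(t)\|_1\le c\|\rho(s_t)-\hat\rho(s_t)\|_1\to0$. ∎

## 3 Lane choice and operation of HOT lanes

Let $u(t)$ be the toll per unit distance, and $\omega(t)$ the time per unit distance saved in the HOT lanes. Let $F$ be the continuous distribution function of the VOT. By A4, the proportion of paying SOVs and the inflow are

$$
p=1-F(u/\omega),\qquad e=\tilde e_1+p\,\tilde e_2, \tag{5}
$$

where $\tilde e_1$ and $\tilde e_2$ are the trip initiation rates of HOVs and SOVs. Assumption A1 means that

$$
\tilde e_1<C/D<\tilde e_1+\tilde e_2,\qquad \omega(t)\ge\omega_0t+\omega_1, \tag{6}
$$

with $\omega$ continuous and $\omega_0,\omega_1>0$.

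Linear growth of $\omega$ is the regime derived by Martínez and Jin (2023), in which the excess demand accumulates in the GP lanes. Those lanes enter our analysis only through $\omega$, which may otherwise depend on the traffic state in any way.

Let $a^*$ satisfy $\tilde e_1+\tilde e_2[1-F(a^*)]=C/D$. We assume that $F'(a^*)$ exists and is positive. The operator knows neither $F$ nor $a^*$.

The linear combination of I-controllers of Martínez and Jin is

$$
u=a\omega+b,\qquad \dot a=K_1\lambda-K_2\xi,\qquad \dot b=K_3\lambda-K_4\xi. \tag{7}
$$

Here $K_1,K_2>0$ and $K_3,K_4\ge0$. The input $\lambda$ is the measured excess density, and $\xi=-\dot\lambda$ is the residual service rate per unit lane length. We allow

$$
\lambda=\theta\bar\rho+(1-\theta)\hat\rho-\rho_c=R-\theta g,\qquad 0\le\theta\le1. \tag{8}
$$

The original scheme is *average feedback*, $\theta=1$. We call $\theta=0$ *peak feedback*.

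A *trajectory* is a solution of (1) and (5)–(8). The optimal state required by A2 is $\rho\equiv\rho_c$. Together with $a=a^*$ and $b=0$, it is a trajectory for every $\omega$.

Under peak feedback, Theorem 2.3 shows that $(\hat\rho,a,b)$ solves the closed-loop bathtub model with the same $\omega$. By Corollary 2.4, the solution of (1) converges to the optimal state in $L^1$ exactly when that bathtub trajectory converges to $\rho_c$. The same reduction holds for any pricing scheme whose inputs are $\hat\rho$ and $\omega$.

## 4 Stability of the closed-loop system

We now compare the two measurements under three assumptions on the fundamental diagram.

### 4.1 Smooth fundamental diagram assumption

Define

$$
\chi=\frac{\tanh(L/4D)}{L/4D}.
$$

It decreases from 1 to 0 as $L$ increases. The *critical length* $L^*$ is defined by $\chi=1/2$, that is,

$$
L^*=8D\tanh(L^*/4D),\qquad L^*\approx7.66\,D .
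$$

We call an initial density *single-peaked* if $\phi(x,0)\le-c\operatorname{dist}(x,X_0)^2$ for some point $X_0$ and some $c>0$. An example is $\rho_c+\varepsilon\cos(2\pi x/L)$, for arbitrarily small $\varepsilon>0$.

The condition is generic in $C^1$. Indeed, $\rho\mapsto\psi$ is an isomorphism from $C^1$ onto $C^2$, and functions with a unique nondegenerate maximum are open and dense in $C^2$.

**Theorem 4.1.** *Assume the setting of Section 3, with $Q\in C^3[0,\rho_j]$ and $Q''(\rho_c)<0$.*

*(i) Suppose $\theta(1-\chi)<1/2$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If*

$$
\|\rho-\rho_c\|_\infty+|a-a^*|+|b|
$$

*is at most $\delta$ initially, then it is at most $\varepsilon$ at all times. Moreover, $\|\rho-\rho_c\|_\infty\to0$ and $a\to a^*$.*

*(ii) Suppose $\theta(1-\chi)>1/2$. There is $\delta>0$ such that every trajectory with a single-peaked initial density satisfies*

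$$
\limsup_{t\to\infty}\|\rho(\cdot,t)-\rho_c\|_1\ge\delta .
$$

*In particular, average feedback is locally asymptotically stable for $L<L^*$ and unstable for $L>L^*$. Peak feedback is locally asymptotically stable for every $L$.*

The proof uses three lemmas, which hold under the assumptions of the theorem and are proved in the Appendix. Put $\kappa=h''(0)>0$ and

$$
\Xi(x)=\min_{n\in\mathbb Z}\left(1-\mathrm e^{-(x+nL)/2D}\right)^2 .
$$

The shape $\phi=-\alpha\Xi$ describes a sawtooth density with one shock and amplitude parameter $\alpha$. Since $\Xi(x)\le c\operatorname{dist}(x,0)^2$, a single-peaked density satisfies

$$
\phi(x,0)\le-\alpha_0\,\Xi(x-X_0)\quad\text{for some }\alpha_0>0. \tag{9}
$$

The first lemma bounds the solution by sawtooth shapes whose amplitudes obey

$$
\dot\alpha=h'(R)\,\alpha-\tfrac12\tilde\kappa\,\alpha^2. \tag{10}
$$

It is valid for any continuous inflow.

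**Lemma 4.2.** *Let $\tilde\kappa>0$.*

*(i) Suppose that $h''\ge\tilde\kappa$ on an interval containing all values of $r$ up to time $T$. For $0<t\le T$, let*

$$
\alpha(t)=\frac{2}{\tilde\kappa}\left(\int_0^t\mathrm e^{-\int_s^th'(R)}\,ds\right)^{-1}.
$$

*Then $\alpha$ solves (10), $\|\phi\|_\infty\le\alpha$, and $g\le(1-\chi)\alpha$.*

*(ii) On $[t_0,T]$, let $\alpha>0$ solve (10), let $\dot X=Q'(\hat\rho)$, and suppose that $h''\le\tilde\kappa$ almost everywhere on $[R-\alpha,R+\alpha]$. If $\phi\le-\alpha\,\Xi(\cdot-X)$ at time $t_0$, then this holds on $[t_0,T]$, and $g\ge(1-\chi)\alpha$ there.*

The second lemma recovers the density from the committed density.

**Lemma 4.3.** *There are $\delta_0,c>0$ and $\tau\in(0,1]$ such that, if $\|r\|_\infty\le\delta_0$ on $[t-\tau,t]$, then*

$$
\|r(t)\|_\infty\le|R(t)|+c\,\|\phi(t)\|_\infty^{1/2}.
$$

The third lemma treats the gap as a measurement error in the bathtub loop. Let $z=a-a^*-K_2\lambda$. By (7), $\dot z=K_1\lambda$, and $b_*=b-K_3z/K_1-K_4\lambda$ is constant. Thus

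$$
\frac u\omega-a^*=z+K_2\lambda+\frac{b_*+K_3z/K_1+K_4\lambda}{\omega}. \tag{11}
$$

**Lemma 4.4.** *There are $\delta_0,c_0>0$ and a positive definite quadratic form $V(R,z)$ such that*

$$
\dot V\le-(R^2+z^2)+c_0\left(g^2+b_*^2/\omega^2\right)
$$

*whenever $|R|$, $|z|$, $g$ and $(1+|b_*|)/\omega$ are at most $\delta_0$.*

*Proof of Theorem 4.1.* Choose $\delta_0\le1$ and $M>0$ so that Lemmas 4.3 and 4.4 apply and $|h'(R)-\kappa R|\le MR^2$ for $|R|\le\delta_0$. Since $\dot z=K_1(R-\theta g)$, every positive solution of (10) satisfies

$$
\frac{d}{dt}\left(\ln\alpha-\frac{\kappa z}{K_1}\right)=\left[h'(R)-\kappa R\right]+\kappa\theta g-\frac{\tilde\kappa}{2}\alpha. \tag{12}
$$

**Part (i).** Choose $\tilde\kappa<\kappa$ with $\sigma:=\tilde\kappa/2-\kappa\theta(1-\chi)>0$. Reduce $\delta_0$ so that $h''\ge\tilde\kappa$ on $[-\delta_0,\delta_0]$ and $Mc_0\delta_0\le\sigma/2$. Let $\alpha$ be as in Lemma 4.2(i).

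Fix a small $\eta\in(0,\delta_0)$. Choose $T\ge1$ with $2/(\tilde\kappa T)\le\eta/2$ and $2/(\omega_0T)\le\eta$. Comparison with uniform solutions gives

$$
\|r(t)\|_\infty\le \mathrm e^{c(t-s)}\left(\|r(s)\|_\infty+\int_s^t|e-C|\right),\qquad s\le t. \tag{13}
$$

As $F$ is bounded and differentiable at $a^*$, (11) gives $|e-C|\le c(|z|+\|r\|_\infty+|b_*|)$. Also $|\dot z|\le K_1\|r\|_\infty$. By Gronwall's inequality, $r$ and $z$ tend to zero uniformly on $[0,T]$ as $\delta\to0$, and hence $\alpha(T)\to2/(\tilde\kappa T)$. For small $\delta$ we therefore have

$$
\|r\|_\infty,\ |z|,\ |b_*|\le\eta\ \text{ on }[0,T],\qquad \alpha(T)\le\eta .
$$

Continue from $T$ as long as $\|r\|_\infty$, $|z|$ and $\alpha$ are at most $\delta_0$. Set $\mathcal L=\ln\alpha-\kappa z/K_1+MV$. By (12), Lemma 4.2(i) and Lemma 4.4,

$$
\dot{\mathcal L}\le-\sigma\alpha+Mc_0\left(\alpha^2+\frac{b_*^2}{\omega^2}\right)\le-\frac\sigma2\alpha+Mc_0\frac{b_*^2}{\omega^2}. \tag{14}
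$$

The difference $\mathcal L-\ln\alpha$ is bounded, and $\int_0^\infty\omega^{-2}\le1/(\omega_0\omega_1)$. Hence $\alpha\le c\eta$. Lemma 4.4 then gives $|R|+|z|\le c\eta$, and Lemma 4.3 gives $\|r\|_\infty\le c\sqrt\eta$. These constants do not depend on $\eta$ or $T$.

For small $\eta$, all three bounds are strictly below $\delta_0$. By (13), $\|r\|_\infty$ cannot jump upward, so the bounds hold for all $t\ge T$. They also bound $a-a^*$ and $b$, which proves stability.

By (14), the function $\mathcal L+Mc_0b_*^2\int_t^\infty\omega^{-2}$ has derivative at most $-\sigma\alpha/2$. If it were bounded below, $\alpha$ would be bounded away from zero, and the function would decrease without bound. So it tends to $-\infty$, and $\alpha\to0$. Lemma 4.4 gives $R,z\to0$, and Lemma 4.3 gives $\|r\|_\infty\to0$. Thus $a\to a^*$.

**Part (ii).** Choose $\tilde\kappa>\kappa$ with $\sigma:=\kappa\theta(1-\chi)-\tilde\kappa/2>0$. Reduce $\delta_0$ so that $h''\le\tilde\kappa$ on $[-\delta_0,\delta_0]$ and $Mc_0\delta_0\le\sigma/2$. Put $\delta_1=\delta_0/4$.

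We first show that the trajectory cannot satisfy

$$
|R|,\ |z|,\ g\le\delta_1\quad\text{for all }t\ge t_0. \tag{15}
$$

Suppose that it does, and increase $t_0$ so that $(1+|b_*|)/\omega\le\delta_0$ thereafter. Starting from (9), apply Lemma 4.2(ii) on $[0,t_0]$ with the global bound $\operatorname{ess\,sup}h''$ in place of $\tilde\kappa$. This gives $\phi\le-\alpha\Xi(\cdot-X)$ at time $t_0$, with $\alpha(t_0)>0$.

From $t_0$ on, let $\alpha$ solve (10) with $\tilde\kappa$. As long as $|R|+\alpha\le\delta_0$, Lemma 4.2(ii) gives $\alpha\le g/(1-\chi)\le2\delta_1$, because $1-\chi>1/2$. The same bound holds at $t_0$. Then $|R|+\alpha\le3\delta_1<\delta_0$, so by continuity the lemma applies for all $t\ge t_0$.

Now set $\mathcal L=\ln\alpha-\kappa z/K_1-MV$. By (12) and Lemma 4.4,

$$
\dot{\mathcal L}\ge(\kappa\theta-Mc_0\delta_0)\,g-\frac{\tilde\kappa}2\alpha-Mc_0\frac{b_*^2}{\omega^2}
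\ge\frac\sigma2\alpha-Mc_0\frac{b_*^2}{\omega^2}.
$$

Thus $\mathcal L$ is bounded below, so $\alpha$ is bounded away from zero, and so $\mathcal L\to\infty$. This contradicts $\alpha\le2\delta_1$ and rules out (15).

Finally, suppose that $\|r\|_1\le\delta$ for all large $t$. Then $|R|$, $g$ and $|\dot z|$ are at most $c\delta$, and (4) gives $\left|\int_t^{t+1}(e-C)\right|\le c\delta$.

If $z(t)\ge\delta_1$ at a large time $t$ and $\delta$ is small, (11) gives $u/\omega\ge a^*+\delta_1/2$ on $[t,t+1]$. On that interval,

$$
e-C\le-\tilde e_2\left[F(a^*+\delta_1/2)-F(a^*)\right]<0 .
$$

This is impossible once $\delta$ is below a constant that does not depend on the trajectory. The case $z(t)\le-\delta_1$ is symmetric. Hence (15) holds for some $t_0$, a contradiction. ∎

The mechanism is as follows. Average feedback makes up for the emptier parts of the ring by admitting more SOVs, so the peak settles near $R=g$. For a sawtooth, this is $(1-\chi)\alpha$. By (10), blocked exits then amplify the wave at rate $\kappa(1-\chi)\alpha$, while the shock erodes it at rate $\kappa\alpha/2$. Both $\kappa$ and $\alpha$ cancel from the comparison, leaving only $L/D$.

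### 4.2 Greenshields' fundamental diagram assumption

For a parabolic diagram the bracket in (12) vanishes. This gives an obstruction for disturbances of any size and for any pricing scheme.

**Theorem 4.5.** *Let $Q=u_f\rho(1-\rho/\rho_j)$, so that $\kappa=2u_f/(\rho_jD)$. Let $L>L^*$ and let the initial density satisfy (9). Put $I(t)=\int_0^t(\bar\rho-\rho_c)$. For any continuous inflow $e\ge0$, if $\rho\le\rho_j$ up to time $T$, then*

$$
\int_0^T\mathrm e^{\kappa I(t)}\,dt\le\frac{2}{\kappa(1-2\chi)\alpha_0}. \tag{16}
$$

*In the setting of Section 3 with average feedback, every such trajectory reaches jam density in finite time.*

*Proof.* Apply Lemma 4.2(ii) with $\tilde\kappa=\kappa$ and $\alpha(0)=\alpha_0$. Since $0\le\hat\rho\le\rho_j$, we have $h'(R)=\kappa R=\kappa(\dot I+g)$. Therefore

$$
\frac{d}{dt}\frac{\mathrm e^{\kappa I}}{\alpha}
=\kappa\,\mathrm e^{\kappa I}\left(\frac12-\frac g\alpha\right)
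\le-\frac\kappa2(1-2\chi)\,\mathrm e^{\kappa I}.
$$

Integrating and using $\alpha(T)>0$ gives (16).

Suppose that $\rho\le\rho_j$ forever under average feedback. Then $I$ is Lipschitz and $\mathrm e^{\kappa I}$ is integrable, so $I\to-\infty$. By (7), $a\to-\infty$ and $b$ is bounded above. Hence $p\to1$, and

$$
\liminf_{t\to\infty}\frac{d\bar\rho}{dt}\ge\tilde e_1+\tilde e_2-C>0 .
$$

This contradicts $\bar\rho\le\rho_j$. ∎

A lower target does not eliminate the problem. If a scheme keeps $\bar\rho\ge\rho_c-\Delta$ with $\Delta>0$, then $\int_0^\infty\mathrm e^{\kappa I}\ge1/(\kappa\Delta)$. By (16), it still reaches jam density whenever $\alpha_0>2\Delta/(1-2\chi)$.

### 4.3 Triangular fundamental diagram assumption

Theorem 4.1 covers smooth roundings of the triangular diagram, but not the kink itself. For the kink we treat exact regulation, in which $\bar\rho\equiv\rho_c$ and $e=\langle Q(\rho)\rangle/D$. Both inputs of the original controller are then identically zero.

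**Theorem 4.6.** *Let $Q=\min\{u_f\rho,\ w(\rho_j-\rho)\}$, extended linearly, and let $\bar\rho\equiv\rho_c$. Suppose that $\phi(x,0)\le-c_1\operatorname{dist}(x,X_0)$ for some $c_1>0$. Then $t^{-1}\ln g(t)\to\mu_*$, the unique real root of*

$$
J(\mu):=\frac1D\int_0^L\left(1-\frac yL\right)\exp\left(-\frac{u_f+\mu D}{u_f+w}\,\frac yD\right)dy=1 .
$$

*The rate $\mu_*$ has the sign of $L-L_\triangle$, where $L_\triangle=(1+w/u_f)\,sD$ and $s>0$ solves*

$$
\frac{1-\mathrm e^{-s}}{s}=\frac{w}{u_f+w}.
$$

The hypothesis holds for a single queue, that is, for a density that takes one value on an arc and a lower value elsewhere. The dynamics are positively homogeneous in $r$. Thus a small enough multiple of the disturbance stays in the physical range for any prescribed time.

*Proof.* The function $J$ is strictly decreasing, with $J(-\infty)=\infty$ and $J(w)<1$. So $\mu_*$ exists, is unique, and is less than $w$. Moreover, $J(0)$ increases strictly with $L$, and direct integration shows that it equals 1 at $L_\triangle$.

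Here $R=g\ge0$. Put $\bar u=u_f+w$, and use the moving coordinate $y=x-X_0+wt\in[0,L]$.

*Upper bound.* By (4), we have both $\phi_t\ge wU$ and $\phi_t\ge-u_fU-\bar uR$. Let $t\ge L/\bar u$. Apply Lemma 2.2, using the first inequality until time $t-y/\bar u$ and the second afterward. The resulting path starts at $X_0$, so

$$
-\phi(y,t)\le\int_0^y\mathrm e^{-u_fy'/\bar u}\,g(t-y'/\bar u)\,dy' .
$$

Averaging over $y$ gives

$$
\mathrm e^{-\mu t}g(t)\le J(\mu)\max_{t'\le t}\mathrm e^{-\mu t'}g(t').
$$

For $\mu>\mu_*$ we have $J(\mu)<1$, so $\mathrm e^{-\mu t}g(t)$ is bounded.

*Lower bound.* In the moving coordinate, (4) becomes

$$
\phi_t=w\phi+\bar u\,(R+\phi+\phi_y)^-, \tag{17}
$$

where $q^-=\max\{-q,0\}$. Fix $\mu<\mu_*$. For a small $A_0>0$, define

$$
\Gamma(y)=\int_0^y\mathrm e^{-(u_f+\mu)y'/\bar u}dy',\qquad A=A_0\mathrm e^{\mu t},
$$

$$
B=\max\{-A\Gamma(y),\ -c_1\mathrm e^{wt}(L-y)\}.
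$$

Then $\langle\Gamma\rangle=J(\mu)>1$. The second branch of $B$ is active only where $L-y\le d:=A_0\Gamma(L)/c_1$. Choose $A_0$ so small that

$$
A_0\max\Gamma'\le c_1,\qquad d\le\min\{1,L\},\qquad \frac1L\int_0^{L-d}\Gamma>1 .
$$

The first condition gives $\phi\le B$ initially. The third gives $-\langle B\rangle>A$ at all times.

We check that $B$ is a supersolution of (17) while $R\ge A$.

- On the first branch, $\Gamma+\Gamma'-1=(w-\mu)\Gamma/\bar u\ge0$. The right side of (17) is thus at most $-wA\Gamma+(w-\mu)A\Gamma=B_t$.
- On the second branch, $B+B_y\ge0$ because $L-y\le1$. Both sides of (17) equal $wB$.
- Where the branches meet, the space-time gradient of a test function touching from below is a convex combination of the two gradients. The inequality persists because the right side of (17) is convex in $\phi_y$.
- At $y=0$, $B$ has a concave corner, so no test function touches from below.

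By F2, $R=-\langle\phi\rangle\ge-\langle B\rangle>A$ as long as $R\ge A$. The strict inequality holds initially, so by continuity it holds for all time. Therefore $g\ge A_0\mathrm e^{\mu t}$. ∎

## 5 Corridors with multiple bottlenecks

In this section we replace A3 by a continuous-time CTM (Daganzo, 1994) with $n$ heterogeneous cells, indexed cyclically. Cell $i$ holds $N_i\ge0$ vehicles and has outflow $f_i$. A fraction $\beta_i\in[0,1]$ of this outflow continues to the next cell, where $\prod_i\beta_i<1$. The dynamics are

$$
\dot N_i=\tilde e_{1,i}+p\,\tilde e_{2,i}+\beta_{i-1}f_{i-1}-f_i,\qquad
f_i=\min\{v_iN_i,\ C_i,\ s_i(N_{i+1})\}, \tag{18}
$$

with constant nonnegative ramp demands and $v_i,C_i>0$.

The supply $s_i\ge0$ is nonincreasing and $w_i$-Lipschitz. We assume $s_i(C_{i+1}/v_{i+1})\ge C_i$, so that an uncongested cell does not block its upstream neighbor. An open corridor is the case $\beta_n=0$, $s_n\equiv C_n$.

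Following Schmitt and Lygeros (2018), define the linear map $P$ by

$$
(Px)_i=x_i+\beta_{i-1}(Px)_{i-1}.
$$

Let $\Lambda^1=P\tilde e_1$ and $\Lambda^2=P\tilde e_2$, and assume that $\Lambda^2_i>0$ for all $i$. The largest proportion of paying SOVs that the corridor can carry is

$$
p^*=\min_i\,(C_i-\Lambda^1_i)/\Lambda^2_i .
$$

Assume $0<p^*<1$, and let $i^*$ attain the minimum. The optimal state has flows $f^*=\Lambda^1+p^*\Lambda^2$ and free-flow contents $N_i^*=f_i^*/v_i$.

The analogue of the peak excess density is

$$
\lambda=\max_i\zeta_i,\qquad \zeta_i=\frac{[P(N-N^*)]_i}{\Lambda^2_i}.
$$

Computing it requires the ramp demands and the road parameters, but not the VOT distribution. We use (7) with $K_3=K_4=0$ and $b=0$. Then $p=1-F(a)$, and we need only $\omega>0$.

Let $F(a^*)=1-p^*$ and $z=a-a^*-K_2\lambda$. Define

$$
\gamma=\max_i\frac{\max\{v_i\tilde e_{2,i},\ w_i\tilde e_{2,i+1}\}}{\Lambda^2_i},\qquad m=\frac{K_1}{K_2}+2\gamma,
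$$

$$
W=|a-a^*|+K_2(\lambda-\zeta_{i^*})+\frac{2mK_2}{K_1}|z| .
$$

**Theorem 5.1.** *Suppose that $|F(a)-F(a^*)|\ge k|a-a^*|$ whenever $|a-a^*|\le\Delta$. If $kK_2>3m$ and $W(0)<\Delta$, then $N(t)\to N^*$ and $p(t)\to p^*$.*

*Proof.* By (18),

$$
\dot\zeta_i=p-p^*+(f_i^*-f_i)/\Lambda_i^2 .
$$

At an index with $\zeta_i=\lambda$, the definition of $P$ gives

$$
N_i-N_i^*\ge\lambda\tilde e_{2,i},\qquad N_{i+1}-N_{i+1}^*\le\lambda\tilde e_{2,i+1}.
$$

Each of the three terms defining $f_i$ is therefore at least $f_i^*-\gamma\Lambda_i^2|\lambda|$. It follows that, almost everywhere,

$$
d:=\dot\lambda-(p-p^*)\le\gamma|\lambda| .
$$

At the critical bottleneck, $f_{i^*}\le C_{i^*}=f^*_{i^*}$. Hence $\frac d{dt}(\lambda-\zeta_{i^*})\le d$.

Write $A=a-a^*$, so that $K_2\lambda=A-z$. While $|A|\le\Delta$, we have almost everywhere

$$
\frac{d|A|}{dt}\le-kK_2|A|+K_1|\lambda|+K_2|d|,\qquad
\frac{d|z|}{dt}\le\frac{K_1}{K_2}\left(|A|-|z|\right).
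$$

Using $|d|+d\le2\gamma|\lambda|$ and $K_2|\lambda|\le|A|+|z|$, we obtain

$$
\dot W\le-(kK_2-3m)|A|-m|z| .
$$

Since $|A|\le W\le W(0)<\Delta$, this holds for all time. So $A$, $z$ and $\lambda$ are integrable. They are also Lipschitz, because the flows and $\lambda$ are bounded. Hence they tend to zero, and $p\to p^*$.

It remains to show that $\Psi=P(N-N^*)$ tends to zero. From $\lambda\to0$ we get $\limsup\Psi_i\le0$. From $f_i\le v_iN_i$ we get

$$
\dot\Psi_i\ge(p-p^*)\Lambda_i^2-v_i(\Psi_i-\beta_{i-1}\Psi_{i-1}).
$$

The numbers $l_i=\liminf\Psi_i$ are finite because $N\ge0$, and this inequality gives $l_i\ge\beta_{i-1}l_{i-1}$. Going once around the indices yields $l_i\ge(\prod_j\beta_j)\,l_i$, so $l_i\ge0$. Thus $\Psi\to0$ and $N\to N^*$. ∎

For fixed $K_1$ and $k>0$, the gain condition holds once $K_2$ is large enough. It depends on the corridor only through $\gamma$. On a homogeneous ring with short cells, $\gamma$ is approximately $\max\{u_f,w\}/D$, whatever the length.

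## 6 Numerical examples

We evaluate the formulas with the parameters of Martínez and Jin (2023): $D=5$ km, $u_f=100$ km/h, $w=20$ km/h and $\rho_j=140$ veh/km. The critical lengths are $L^*\approx38$ km for smooth diagrams and $L_\triangle\approx36$ km for the triangular diagram.

**Table 2.** Values given by Theorems 4.5 and 4.6 when $\bar\rho\equiv\rho_c$.

| $L$ (km) | $\chi$ | Greenshields: bound on time to jam density, $\alpha_0=10$ veh/km | Triangular: $\mu_*$ (1/h) |
|---|---|---|---|
| 25 | 0.68 | not applicable | $-2.4$ |
| 50 | 0.39 | 3.3 h | $1.3$ |
| 100 | 0.20 | 1.2 h | $2.7$ |

On the 100 km ring with Greenshields' diagram, the sawtooth with $\alpha_0=10$ veh/km ranges from 68 to 88 veh/km, and its average is $\rho_c=70$ veh/km. If the average is held there, traffic comes to a standstill somewhere within about 70 minutes. Throughout that time, the excess density and the residual service rate of the original scheme both read zero.

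## 7 Conclusions

We studied whether a toll designed on the bathtub model achieves its objective in the kinematic wave model. On a homogeneous ring with exponential trip distances and a concave diagram, the bathtub equation is exact for the peak committed density. Under A1–A4 and a smooth diagram with nonzero curvature at capacity, average feedback is locally stable below about $7.66$ mean trip distances and unstable above. Retuning the gains cannot move this threshold. Peak feedback is locally stable at every length, and its discrete analogue converges in heterogeneous corridors under the conditions of Theorem 5.1.

Several questions remain open. We have not decided the case $L=L^*$, and the triangular threshold is proved only under exact regulation. The critical length concerns rings and periodic disturbances, and we do not claim it for open corridors, where waves can leave through the ends. Theorem 5.1 is not global and requires known demands. For other trip distance distributions, the committed density no longer satisfies a local equation such as (3), and finding the critical length will require a different argument.

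## Appendix: Proofs of Lemmas

### Proof of Lemma 4.2

Let $\vartheta=\tanh(L/4)$. The interval on which $|1-\mathrm e^{-x/2}|\le\vartheta$ has length $2\ln\frac{1+\vartheta}{1-\vartheta}=L$. On this interval,

$$
\Xi=(1-\mathrm e^{-x/2})^2,\qquad \Xi+\Xi'=1-\mathrm e^{-x/2}.
$$

Consequently,

$$
(\Xi+\Xi')^2=\Xi\le1,\qquad \langle\Xi\rangle=\langle\Xi+\Xi'\rangle=1-\frac{4\vartheta}{L}=1-\chi. \tag{19}
$$

(i) Differentiation shows that $\alpha$ solves (10). Both $r$ and $R$ lie in the interval where $h''\ge\tilde\kappa$. So, for any function $\tilde v$ of time, (4) gives

$$
\phi_t\ge h'(R)U+\frac{\tilde\kappa}2U^2\ge\left(h'(R)+\tilde v\right)U-\frac{\tilde v^2}{2\tilde\kappa}.
$$

Fix $t$. Let $X_0$ maximize $\psi(\cdot,0)$, and put

$$
X=X_0-\int_0^th'(R),\qquad E(s)=\mathrm e^{\int_s^th'(R)},\qquad H=\int_0^t\frac{ds}{E(s)} .
$$

For any real $x$, define $Y$ by

$$
Y(0)=\mathrm e^{-(x-X)/2},\qquad \dot Y=\frac{1-Y(0)}{HE}.
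$$

Then $Y$ is monotone and positive, with $Y(t)=1$. Take $\tilde v=-2\dot Y/Y$. In Lemma 2.2 we then have $\mathrm e^{m(s)}=EY^2$ and $x+m(0)=X_0$. Hence

$$
\phi(x,t)\ge-\frac2{\tilde\kappa}\int_0^tE\dot Y^2\,ds=-\frac{2}{\tilde\kappa H}\left(1-\mathrm e^{-(x-X)/2}\right)^2 .
$$

The same bound holds with $x+nL$ in place of $x$ on the right, so $\phi\ge-\alpha\Xi(\cdot-X)$. Both claims follow from (19) and $\phi\le0$.

(ii) Let $B=-\alpha\Xi(x-X)$ and $U_B=B+B_x$. Away from the corner of $\Xi$, (19) gives $U_B^2=\alpha^2\Xi\le\alpha^2$. Using (10) and $\dot X=-h'(R)$,

$$
B_t=-h'(R)\,\alpha(\Xi+\Xi')+\frac{\tilde\kappa}2\alpha^2\Xi
=h'(R)U_B+\frac{\tilde\kappa}2U_B^2\ge h(R+U_B)-h(R).
$$

Near the corner, $B$ is the maximum of two $C^1$ functions, each of which satisfies this inequality at the corner. The space-time gradient of a test function touching from below is a convex combination of their gradients. Since $h$ is convex, the inequality holds for the test function too.

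Thus $B$ is a viscosity supersolution of the equation for $\phi$ in (4), and F2 gives $\phi\le B$. Averaging gives $g\ge(1-\chi)\alpha$. ∎

### Proof of Lemma 4.3

We use the one-sided estimate of Oleinik (1957). Choose $\delta_0$ so that $h''\ge\kappa/2$ on $[-2\delta_0,2\delta_0]$. Consider the approximations with viscosity $\nu$ that start from $r(t-\tau)$. The inflow (5) is bounded, so for a small fixed $\tau$ they stay in this interval until time $t$.

For these approximations, $q=-r_x$ satisfies

$$
q_t-h'(r)q_x-\nu q_{xx}=h'(r)q-h''(r)q^2 .
$$

By the maximum principle, $q\le\frac2\kappa\left(\operatorname{Lip}h+1/s\right)$ after an elapsed time $s$. Letting $\nu\to0$ gives $r_x(\cdot,t)\ge-c$ in the sense of distributions. Since $\phi_x$ is bounded, $\phi_{xx}=r_x-\phi_x\ge-c_2$ for a constant $c_2>0$.

At a point of differentiability of $\phi(\cdot,t)$, we therefore have

$$
0\ge\phi(x+y)\ge\phi(x)+y\,\phi_x(x)-c_2y^2/2\quad\text{for all real }y .
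$$

Taking $y=\phi_x(x)/c_2$ gives $\phi_x^2\le2c_2\|\phi\|_\infty$. The claim follows from $r=R+\phi+\phi_x$ and $\|\phi\|_\infty\le2\delta_0$. ∎

### Proof of Lemma 4.4

Let $k=\tilde e_2F'(a^*)>0$ and $\mathbf x=(R,z)^\top$. We have $h(R)=O(R^2)$ and

$$
e-C=-k\,(u/\omega-a^*)+o(|u/\omega-a^*|).
$$

By (4), (8) and (11),

$$
\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf d,\qquad
\mathbf A=\begin{pmatrix}-kK_2&-k\\K_1&0\end{pmatrix},\qquad
|\mathbf d|\le\varepsilon(\delta_0)|\mathbf x|+c\left(g+\frac{|b_*|}{\omega}\right),
$$

where $\varepsilon(\delta_0)\to0$ as $\delta_0\to0$.

The matrix $\mathbf A$ has negative trace and positive determinant. So there is a positive definite $\mathbf S$ with $\mathbf A^\top\mathbf S+\mathbf S\mathbf A=-2\mathbf I$. For $V=\mathbf x^\top\mathbf S\mathbf x$,

$$
\dot V\le-2|\mathbf x|^2+2\|\mathbf S\|\,|\mathbf x|\,|\mathbf d| .
$$

Choose $\delta_0$ with $2\|\mathbf S\|\varepsilon(\delta_0)\le1/2$, and apply Young's inequality to the remaining term. ∎
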